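# THE PARAMETER REGIONS OF FEJÉR MONOTONE ITERATIONS FOR EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fejér monotone one-step iterations that evaluate the resolvent of an equilibrium problem finitely many times per step. Their coefficients are constant in time and are rational functions over $\mathbb Q$ of a parameter $\lambda\in[0,1]^m$. We determine the sets of parameters for which such an iteration reaches arbitrarily small residuals on every solvable problem in every Hilbert space. For monotone equilibrium problems, these sets are exactly the effective $G_\delta$ sets. For convex minimization problems, they are exactly the effectively open sets. In both cases, each of these sets is also the exact region of weak convergence of a suitable iteration. For example, one iteration converges weakly for all solvable monotone equilibrium problems if and only if its parameter is transcendental.

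**Key Words and Phrases:** Equilibrium problems, weak convergence, Fejér monotonicity, extragradient method, control conditions, computability.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 03D78.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For $f:C\times C\to\mathbb R$, write $EP(f)$ for the set of $x\in C$ such that $f(x,y)\ge0$ for all $y\in C$. Under the conditions (A1)–(A4) of Section 2, each $x\in H$ determines a unique $Jx\in C$ with
$$f(Jx,y)+\langle y-Jx,Jx-x\rangle\ge0\quad(y\in C).$$
The resolvent $J$ is firmly nonexpansive, and its fixed point set $F(J)$ equals $EP(f)$; see [4, 5]. Let $\mathcal E$ be the class of all such resolvents with $F(J)\neq\emptyset$, on all real Hilbert spaces. Let $\mathcal M\subset\mathcal E$ be the class given by convex minimization, that is, by $f(x,y)=\phi(y)-\phi(x)$.

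Building on [13, 16, 21], Dhompongsa, Takahashi and Yingtaweesittikul [6] combined a resolvent, an extragradient step and a nonspreading mapping in two different arrangements. Both of their proofs follow a familiar pattern. The iterates are Fejér monotone, a condition on the parameters forces the residuals to vanish, and Opial's argument gives weak convergence. We ask what the *sharp* condition on the parameters can be when the arrangement is arbitrary.

We treat one resolvent and coefficients that are constant in time. Put $\Lambda=[0,1]^m$. Let $\mathcal R$ be the ring of quotients of polynomials over $\mathbb Q$ whose denominator has no zero in $\Lambda$. A *scheme* is an iteration $x_{n+1}=\Phi x_n$, where
$$y_i=x-\sum_{j<i}c_{ij}(\lambda)(y_j-Jy_j)\quad(1\le i\le s+1),\qquad \Phi x=y_{s+1},\tag{1.1}$$
and $c_{ij}\in\mathcal R$. This form includes the Mann and Ishikawa iterations with constant coefficients, and the unconstrained extragradient method for $I-J$. We call $\Phi$ a *Fejér scheme* if
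$$\|\Phi x-p\|\le\|x-p\|$$
for every $\lambda\in\Lambda$, every firmly nonexpansive $J$, every $x$ and every $p\in F(J)$. For $\mathcal C=\mathcal E$ or $\mathcal M$, define

- $\mathrm{Stop}_{\mathcal C}(\Phi)$ as the set of $\lambda$ such that $\inf_n\|x_n-Jx_n\|=0$ for all $J\in\mathcal C$ and all $x_1$;
- $\mathrm{Conv}_{\mathcal C}(\Phi)$ as the set of $\lambda$ such that $\{x_n\}$ converges weakly to a point of $F(J)$ for all $J\in\mathcal C$ and all $x_1$.

The first condition says that the usual stopping test is eventually passed at every tolerance. For $\Phi x=x-2\lambda(x-Jx)$, all four regions equal $(0,1)$.

Such regions are now often explored by computer. Worst cases over finitely many steps are found by semidefinite programming [7, 18, 23], and convergence is certified by quadratic inequalities [14]. Kharitenko and Scherer [10] showed that a multiplier test of this kind is exact for a single feedback nonlinearity when the dimension is unrestricted. Goujaud, Dieuleveut and Taylor [8] certify failure by periodic orbits, and ask whether failure always comes with one. On the other hand, stability is undecidable for matrix products [3] and for polynomial vector fields [12], and Neumann [17] studied noncomputable rates for individual nonexpansive mappings. In those three works the computation is carried by a given system or mapping. Here the mapping is arbitrary and only the coefficients are given.

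In this paper, we prove that the regions $\mathrm{Stop}_{\mathcal E}(\Phi)$ of Fejér schemes are exactly the effective $G_\delta$ sets, and that the regions $\mathrm{Stop}_{\mathcal M}(\Phi)$ are exactly the effectively open sets. Each such set is realized by a scheme for which it is also the region of weak convergence. The form of these results is modelled on the characterization of entropies by Hochman and Meyerovitch [9].

The necessity statements concern $\mathrm{Stop}$; we do not decide whether $\mathrm{Conv}$ can be still more complicated. Our schemes have many stages, $\lambda$ is not simply a step size, and the nonconvergent orbits are infinite-dimensional.

## 2. Preliminaries

The conditions on $f$ are the following, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

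Throughout, we put $T=2J-I$ and $G=I-T$. Firm nonexpansiveness of $J$ is equivalent to nonexpansiveness of $T$, and also to
$$\|Gx-Gy\|^2\le2\langle Gx-Gy,x-y\rangle.\tag{2.1}$$
We use the theorems of Browder and Minty, the demiclosedness principle and Opial's lemma as found in [1]. In $\mathbb R^d$, $|\cdot|$ is the maximum norm, inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

A *ball* is a set $\{\lambda\in\Lambda:|\lambda-\kappa|<\varrho\}$ with $\kappa\in\mathbb Q^m$ and rational $\varrho\ge0$. It may be empty. A set is *effectively open* if it is the union of a computable sequence of balls. It is an *effective $G_\delta$ set* if it equals $\bigcap_{j\ge1}\bigcup_{i\ge1}B_{ij}$ for a computable double sequence of balls.

The first lemma collects standard extension arguments.

**Lemma 2.1.** (i) *Every nonexpansive mapping from a nonempty bounded subset of $H$ into $H$ extends to $2J-I$ for some $J\in\mathcal E$ with $C=H$.*

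(ii) *Let $(z_i,g_i,\phi_i)$ be a bounded family in $H\times H\times\mathbb R$ such that some $g_i$ is zero and*
$$\phi_i\ge\phi_j+\langle g_j,z_i-z_j\rangle\quad\text{for all }i,j.\tag{2.2}$$
*Then some $J\in\mathcal M$ satisfies $J(z_i+g_i)=z_i$ for all $i$.*

**Proof.** (i) Extend the mapping by Kirszbraun's theorem [11] and compose with the projection onto a large closed ball of $H$. This gives a nonexpansive extension $T$ with bounded range. By Browder's theorem, $T$ and each mapping $y\mapsto2z-Ty$ have fixed points. Hence $J=(I+T)/2$ is onto. The maximal monotone operator $B=J^{-1}-I$ therefore satisfies $\emptyset\ne Bz\subset z-T(H)$.

Put $f(z,y)=\sup_{b\in Bz}\langle b,y-z\rangle$. Conditions (A1), (A2) and (A4) are immediate. Condition (A3) holds because $B$ is bounded on bounded sets and its graph is sequentially closed for strong-weak convergence. Since $x-Jx\in B(Jx)$, the resolvent of $f$ is $J$.

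(ii) The function $\phi(x)=\sup_j\{\phi_j+\langle g_j,x-z_j\rangle\}$ is convex and Lipschitz, and $g_i\in\partial\phi(z_i)$. $\square$

Let $\mathrm{LIM}$ be a Banach limit or a limit along a free ultrafilter. Equip the bounded sequences in $H$ with the form $\mathrm{LIM}\langle a_n,b_n\rangle$, factor out the null vectors and complete. We obtain a Hilbert space $\hat H$, and we write $\hat a$ for the class of $\{a_n\}$. A nonexpansive $T$ acts termwise and induces a nonexpansive mapping of $\hat H$, again denoted by $T$. Schemes then also act termwise. If $\mathrm{LIM}$ is a Banach limit, the shift $\{a_n\}\mapsto\{a_{n+1}\}$ induces a unitary operator $U$ that commutes with $T$.

**Lemma 2.2.** *Fix $\Phi$ and $\lambda$. Suppose that the following hold for every nonexpansive $T$ on a Hilbert space with $T0=0$:*

(a) *if $\|\Phi x\|=\|x\|$, then $\|G\Phi x\|\le\|Gx\|$;*

(b) *if $\Phi x=Ux$ for a unitary $U$ commuting with $T$, then $Gx=0$.*

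*Let $T$ be nonexpansive and $p\in F(T)$. If $\|x_n-p\|$ converges and $x_{n+1}-\Phi x_n\to0$, then $Gx_n\to0$. In particular, if $\Phi$ is a Fejér scheme, then $\lambda\in\mathrm{Stop}_{\mathcal E}(\Phi)\cap\mathrm{Conv}_{\mathcal E}(\Phi)$.*

**Proof.** We may assume $p=0$. In $\hat H$, the vector $\Phi\hat x$ is the class of $\{x_{n+1}\}$, so $\|\Phi\hat x\|=\|\hat x\|$. Applying (a) for every free ultrafilter gives
$$\limsup_n\big(\|Gx_{n+1}\|-\|Gx_n\|\big)\le0.$$
Suppose that $\|Gx_n\|>2\varepsilon>0$ infinitely often. Going backwards from these indices, we find arbitrarily long intervals on which $\|Gx_n\|\ge\varepsilon$. An ultrafilter limit of the averages over these intervals is a Banach limit. For this limit, $\Phi\hat x=U\hat x$ and $\|G\hat x\|\ge\varepsilon$, contrary to (b). The last assertion follows from demiclosedness and Opial's lemma. $\square$

Let $\Lambda_{\mathcal C}(n,\varepsilon)$ be the set of $\lambda$ for which there are $J\in\mathcal C$, $p\in F(J)$ and an orbit with
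$$\|x_1-p\|\le1,\qquad\|x_k-Jx_k\|\ge\varepsilon\quad(1\le k\le n).$$
The reduction to finite data in the next proof is that of [18, 23].

**Lemma 2.3.** *Let $\Phi$ be a Fejér scheme. For rational $\varepsilon>0$, the set $\Lambda_{\mathcal C}(n,\varepsilon)$ is compact and has a computable semialgebraic description over $\mathbb Q$. Its complement in $\Lambda$ is effectively open, uniformly in $n$ and $\varepsilon$. Moreover,*
$$\Lambda\setminus\mathrm{Stop}_{\mathcal C}(\Phi)=\bigcup_{j\ge1}\bigcap_{n\ge1}\Lambda_{\mathcal C}(n,1/j).\tag{2.3}$$

**Proof.** Take $p=0$, and take $\phi(0)=0$ if $\mathcal C=\mathcal M$. The vectors used in $n$ steps span a space of dimension at most $ns+1$. By the Fejér property and (1.1), they are bounded independently of $n$ and $\lambda$. So are the values of $\phi$, because $0\le\phi(Jy)\le\langle y-Jy,Jy\rangle$.

By Lemma 2.1, such finite data come from some $J\in\mathcal C$ exactly when, together with the data at $0$, they satisfy (2.1) or (2.2), respectively. Thus $\Lambda_{\mathcal C}(n,\varepsilon)$ is the projection of an explicit compact semialgebraic set. Tarski's elimination of quantifiers [22] describes this projection and lets us list the balls that miss it.

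The inclusion $\subset$ in (2.3) follows by translating and rescaling an orbit. Conversely, let $\lambda\in\Lambda_{\mathcal C}(n,1/j)$ for all $n$. Along a diagonal subsequence, all inner products and function values of the corresponding data converge. The limiting inner products are realized by vectors of $\ell^2$. Lemma 2.1 makes these vectors an infinite orbit whose residuals are at least $1/j$. $\square$

Next we encode a set of parameters by linear inequalities. Systems of the form (2.4) are called linear constraint loops; see [2]. The proof combines the familiar piecewise linear description of a counter machine with complementary slackness from linear programming.

**Lemma 2.4.** *Let $\{B_{ij}\}$ be a computable double sequence of balls, and put*
$$O_j=\bigcup_iB_{ij},\qquad\theta(\lambda)=\sum_{j\ge1,\ \lambda\notin O_j}2^{-j}.$$
*One can compute $\ell\times d$ matrices $P,Q$ over $\mathbb Q[\lambda]$ and rational affine maps $z^0,z^1:\mathbb R\to\mathbb R^d$ such that $Pz^0(t)+Qz^1(t)=0$ identically and the system*
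$$Pz(k)+Qz(k+1)\le0\tag{2.4}$$
*has the following properties.*

(i) *If a bounded sequence satisfies (2.4) for $k\ge0$ and $z(0)=z^0(t)$, then $t\le\theta(\lambda)$.*

(ii) *If $0\le t\le\theta(\lambda)$, there is a solution for all $k\in\mathbb Z$ with $z(0)=z^0(t)$, $z(1)=z^1(t)$ and $\sum_k|z(k)|\le1/4$.*

**Proof.** *Step 1: a machine for $\theta$.* Let $B_{ij}$ have centre $\kappa_{ij}$ and radius $\varrho_{ij}$. The functions
$$\theta_n(\lambda)=1-\sum_{j\le n}2^{-j}\min\Big\{1,\ n\sum_{i\le n}(\varrho_{ij}-|\lambda-\kappa_{ij}|)^+\Big\}$$
decrease to $\theta$ and have computable Lipschitz constants. Using Bernstein polynomials, compute polynomials $p_n$ with dyadic coefficients such that $\theta_n\le p_n\le\theta_n+1/n$ on $\Lambda$. Put $p_0=1$.

Write $p_n-p_{n-1}$ as a finite sum of terms $\pm2^{-a}\lambda^\alpha$ with $a\ge0$, placing the positive terms first. Starting from $r=(r_1,r_2)=(1,1)$, form these terms one at a time in $r_1$ and add them to $r_2$. Only the affine maps
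$$r\mapsto r,\quad(1,r_2),\quad(r_1/2,r_2),\quad(\lambda_ir_1,r_2),\quad(r_1,r_2\pm r_1)$$
are needed. We obtain a computable infinite word in these maps, along which $0\le r_1\le1$ and $\inf r_2=\theta(\lambda)$.

Counter machines compute all computable functions [15]. Hence we can construct a machine that never halts, and attach one of these maps $F_i$ to each state $i$, so that the run spells our word with identity maps inserted. Each instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.

Describe a configuration by the vector $q$ of state indicators and counter values. If state $i$ tests counter $j$, then $\chi_i=(q_i-q_j)^+$ is the indicator that this test is being made and finds zero. Therefore the run is given by
$$q(0)=q^0,\qquad q(k+1)=L_1q(k)+L_2\chi(k),\qquad\chi(k)=(L_3q(k))^+$$
with integer matrices $L_1,L_2,L_3$.

*Step 2: removing the positive part.* Let the integer $L\ge1$ bound the operator norms of the transposes $L_i^{\top}$, and put $\varepsilon=1/(8L^2)$. On unknown sequences $X=(q,\chi,\mu,\nu,\psi,V,r)$, impose the initial conditions
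$$q(0)=q^0,\qquad r(0)=(1,1),\qquad V(0)=\psi(0)\cdot q^0,$$
and, for $k\ge0$ and every state $i$,
$$\begin{aligned}
&q(k+1)=L_1q(k)+L_2\chi(k),\qquad\chi(k)\ge0,\qquad\chi(k)\ge L_3q(k),\\
&\psi(k)=\varepsilon L_1^{\top}\psi(k+1)+L_3^{\top}\mu(k),\qquad\mu(k)\ge0,\qquad\nu(k)\ge0,\\
&\mu(k)+\nu(k)=\mathbf 1+\varepsilon L_2^{\top}\psi(k+1)\ge\tfrac12\mathbf 1,\\
&V(k)=\mathbf 1\cdot\chi(k)+\varepsilon V(k+1),\\
&|r(k+1)-F_i(r(k))|\le2(1-q_i(k)),\qquad t\le r_2(k).
\end{aligned}$$
A bound on $|\cdot|$ stands for a finite list of linear inequalities. For $D(k)=V(k)-\psi(k)\cdot q(k)$, the recurrences give
$$D(k)-\varepsilon D(k+1)=\mu(k)\cdot\big(\chi(k)-L_3q(k)\big)+\nu(k)\cdot\chi(k).\tag{2.5}$$

Let $X(k)=O(2^k)$ be a solution. Then $D(0)=0$ and $\varepsilon^kD(k)\to0$. Multiply (2.5) by $\varepsilon^k$ and sum. All terms on the right are nonnegative, so they all vanish. Since $\mu+\nu>0$, this gives $\chi=(L_3q)^+$. Thus $q$ and $r$ follow the true run, and $t\le\theta(\lambda)$.

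Conversely, let $0\le t\le\theta(\lambda)$, and take $q,\chi,r$ from the true run. Let $\Pi_k$ be a diagonal matrix with entries $0$ or $1$ such that $\chi(k)=\Pi_kL_3q(k)$. The equation
$$\psi(k)=L_3^{\top}\Pi_k\mathbf 1+\varepsilon(L_1^{\top}+L_3^{\top}\Pi_kL_2^{\top})\psi(k+1)$$
is a fixed point equation on bounded sequences with contraction constant at most $1/4$. It has a solution with $|\psi(k)|\le2L$. The vector $\mathbf 1+\varepsilon L_2^{\top}\psi(k+1)$ is then at least $\frac12\mathbf 1$. Let $\mu(k)$ and $\nu(k)$ be its images under $\Pi_k$ and $I-\Pi_k$, and put $V(k)=\sum_{j\ge0}\varepsilon^j\mathbf 1\cdot\chi(k+j)$.

The right side of (2.5) vanishes and $D(k)=O(k)$, so $D(0)=0$. The inequalities for $r$ hold because $|F_i(r)-F_j(r)|\le2$ when $0\le r_1\le1$. We have found a solution with $|X(k)|\le c(k+1)$, where $c$ is computable and independent of $\lambda$ and $t$.

*Step 3: the normal form.* The system of Step 2 can be written as
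$$E_0X(0)\le e_0,\qquad E_1X(k)+E_2X(k+1)\le e_1+te_2,$$
where only $E_1$ depends on $\lambda$. The sequence $\eta(k)=(1,t,k,\delta_{k0},\delta_{k1})$ satisfies a linear recurrence $\eta(k+1)=E_3\eta(k)$. For $k\ge0$, consider
$$\begin{aligned}
E_0Y(k+1)&\le e_0+c'|k-1|\mathbf 1,\\
E_1Y(k)+E_2Y(k+1)&\le e_1+te_2+c'(\delta_{k0}+\delta_{k1})\mathbf 1.
\end{aligned}$$
Since $|k-1|=k-1+2\delta_{k0}$, these inequalities read $\Psi(Y(k),Y(k+1),\eta(k))\le0$ with $\Psi$ linear. Any solution gives a solution $X(k)=Y(k+2)$ of Step 2. Conversely, for a large computable $c'$, the solution found in Step 2, preceded by two zeros, satisfies them.

Now regard $Z=(Y,\eta,\sigma,R)$ as unknown and impose the homogeneous system
$$\begin{gathered}
|\eta(k+1)-E_3\eta(k)|\le R(k),\qquad|\sigma(k+1)+\Psi(Y(k),Y(k+1),\eta(k))|\le R(k),\\
-\sigma(k)\le R(k)\mathbf 1,\qquad R(k+1)\le4R(k).
\end{gathered}$$
Using the values of $\eta$ given above, put
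$$Z^0=(0,\eta(0),0,0),\qquad Z^1=(0,\eta(1),-\Psi(0,0,\eta(0)),0).$$
These vectors are affine in $t$ and independent of $\lambda$, and the pair $(Z^0,Z^1)$ makes every inequality an equality.

If $Z(0)=Z^0$, then $R(k)=0$ for $k\ge0$. Hence $\eta$ has its intended values and $\Psi=-\sigma(k+1)\le0$. So a solution of growth $O(2^k)$ forces $t\le\theta(\lambda)$.

If $0\le t\le\theta(\lambda)$, we have a solution of linear growth that begins with $Z^0,Z^1$. Extend it to $k<0$ by $Z(k)=(0,0,0,c''4^k)$, where $c''$ is large enough for the step from $-1$ to $0$, for all $\lambda\in\Lambda$ and $t\in[0,1]$. The substitution $z(k)=\delta2^{-k}Z(k)$, with a small computable rational $\delta>0$, now gives (i) and (ii). $\square$

It remains to make a scheme test prescribed relations. Given $x$, put $g=Gx$ and
$$\Gamma(b,a)=T(x+b+a)-T(x+b).$$
We call this a *gate* with base $b$ and input $a$. It satisfies $\|\Gamma(b,a)\|\le\|a\|$.

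A *circuit* is a finite list of outputs $o_0=g,o_1,\dots,o_n$, and a *signal* is an $\mathcal R$-linear combination of outputs. For $i\ge1$, step $i$ has an input $a_i=\sum_{j<i}\alpha_{ij}o_j$. Its output is either $o_i=\Gamma(b_i,a_i)$, for an earlier signal $b_i$, or $o_i=0$. The circuit *accepts* $x$ if $\|o_i\|=\|a_i\|$ for every $i\ge1$.

Let $K$ be a positive integer, to be chosen later. It will occur only in bases. *Free gate number $j$* is a gate with base $jKg$, and each number $j\ge1$ is used at most once.

A step with output $0$ makes $a_i=0$ a condition of acceptance. Thus a circuit can require any linear equation between signals. It can also require $\langle a,g\rangle=0$, by feeding $g+a$ to a new free gate and requiring the output to be $g-a$.

We now turn a circuit into a scheme. Put $\Sigma_i=\sum_{j\le i}\|o_j\|^2$ and $c_i=1+\sum_j\alpha_{ij}^2$. Lagrange's identity gives
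$$c_i\Sigma_{i-1}=\Sigma_i+(\|a_i\|^2-\|o_i\|^2)+\sum_{j<k<i}\|\alpha_{ij}o_k-\alpha_{ik}o_j\|^2.$$
Multiply by $\omega_i=(c_1\cdots c_i)^{-1}>0$ and sum over $i$. Since $\omega_i=\omega_i^2c_1\cdots c_i$ is a sum of squares in $\mathcal R$, we obtain signals $w_1,\dots,w_M$ with
$$\|g\|^2=\sum_{i=1}^n\omega_i(\|a_i\|^2-\|o_i\|^2)+\sum_{i=1}^M\|w_i\|^2.\tag{2.6}$$
This is an algebraic identity in the vectors $o_i$, and it does not involve $K$. By adding zero signals, we may assume $M=4^r$. Let $\Theta$ be an orthogonal $M\times M$ matrix with entries $\pm2^{-r}$, that is, a normalized Hadamard matrix.

Feed each $w_i$ to a new free gate, with output $w_i'$. Put $w_i''=\sum_j\Theta_{ij}w_j'$. Feed each $w_i''$ to a new free gate, with output $w_i'''$. Finally, let $v$ be a signal that always satisfies $\|v\|\le\|g\|$, and define
$$w=\tfrac12\Big(v+2^{-r}\sum_iw_i'''\Big),\qquad y=x-\tfrac14(g+w),\qquad\Phi x=x-Gy.\tag{2.7}$$
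Since $\Gamma(b,a)=a-G(x+b+a)+G(x+b)$, this has the form (1.1). It is an extragradient step whose predictor has a relative error, in the spirit of [20].

**Lemma 2.5.** *The scheme (2.7) is a Fejér scheme with the following properties.*

(i) *If $\|\Phi x-p\|=\|x-p\|$ for some $p\in F(T)$, then the circuit accepts $x$ and $\Phi x=x-\frac12(g-v)$.*

(ii) *Suppose that the circuit accepts $x$ and $\|v\|=\|g\|$. Let $\zeta_1,\dots,\zeta_M$ be orthonormal. The standard outputs $w_i'=\|w_i\|\zeta_i$ and $w_i'''=2^{-r}v$ have the same norms as the corresponding inputs. If the added gates return them, then $w=v$.*

**Proof.** Put $h=Gy$ and $e=x-y=\frac14(g+w)$. Apply (2.1) first to $y,p$ and then to $x,y$:
$$\begin{aligned}
\|\Phi x-p\|^2-\|x-p\|^2&\le-2\langle h,e\rangle\\
&\le-2\langle g,e\rangle+4\langle g-h,e\rangle-\|g-h\|^2\\
&=\tfrac14(\|w\|^2-\|g\|^2)-\|h-\tfrac12(g-w)\|^2.
\end{aligned}$$
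By (2.6), the vector $\bar w=2^{-r}\sum_iw_i'''$ satisfies
$$\|\bar w\|^2\le\sum_i\|w_i''\|^2=\sum_i\|w_i'\|^2\le\sum_i\|w_i\|^2\le\|g\|^2.$$
Hence $\|w\|\le\|g\|$, which proves the Fejér property.

Equality of the distances forces $\|w\|=\|g\|$ and $h=\frac12(g-w)$. By strict convexity, $v=\bar w=w$. So $\sum_i\|w_i\|^2=\|g\|^2$, and (2.6) shows that the circuit accepts. This proves (i).

In (ii), we have $\|w_i''\|^2=4^{-r}\sum_j\|w_j\|^2=4^{-r}\|g\|^2$, and $\bar w=v$. $\square$

## 3. Main results

We begin with general monotone equilibrium problems.

**Theorem 3.1.** *For $W\subset\Lambda$, the following are equivalent:*

1. *$W$ is an effective $G_\delta$ set;*
2. *$W=\mathrm{Stop}_{\mathcal E}(\Phi)$ for some Fejér scheme $\Phi$;*
3. *$W=\mathrm{Stop}_{\mathcal E}(\Phi)=\mathrm{Conv}_{\mathcal E}(\Phi)$ for some Fejér scheme $\Phi$.*

*The scheme in (3) can be computed from a program that lists the balls defining $W$.*

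**Proof.** Clearly (3) implies (2), and (2) implies (1) by Lemma 2.3. Assume (1) and apply Lemma 2.4, so that $W=\{\theta=0\}$. Write $z^1(t)-z^0(t)=\alpha+t\beta$ with $\alpha,\beta\in\mathbb Q^d$.

*Step 1: the scheme.* Put $h_0=0$ and $g_0=g$, and form the signals
$$\begin{aligned}
h_{k+1}&=h_k-g_k,\qquad g_{k+1}=\Gamma(h_{k+1},g_k)&&(k=0,1),\\
u_{j,k}&=\Gamma(h_k+jKg_k,\ g_k)&&(1\le j\le d,\ k=0,1,2),\\
a_{0,k}&=g_k-g_{k+1}&&(k=0,1),\\
a_{l,k}&=\sum_j(P_{lj}u_{j,k}+Q_{lj}u_{j,k+1})&&(1\le l\le\ell,\ k=0,1),\\
o_{l,k}&=\Gamma(h_k,a_{l,k})&&(0\le l\le\ell,\ k=0,1).
\end{aligned}$$
Thus $x+h_k=T^kx$ and $g_k=GT^kx$. The signal $u_{j,0}$ is the output of free gate number $j$, and $u_{j,k}$ is the same expression evaluated at $T^kx$. Require, for all $l$ and $j$,
$$o_{l,0}=o_{l,1},\qquad\langle u_{j,1}-\alpha_jg_0+\beta_jg_1,\ g\rangle=0.\tag{3.1}$$
Let $\Phi$ be the scheme (2.7) with $v=-g$. Number all its free gates $1,\dots,N$.

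*Step 2: convergence for $\lambda\in W$.* We verify the hypotheses of Lemma 2.2. If $T0=0$ and $\|\Phi x\|=\|x\|$, Lemma 2.5 shows that the circuit accepts $x$ and $\Phi x=Tx$. This gives (a).

For (b), suppose that $\Phi x=Ux$ and $\gamma=\|g\|^2>0$. Then $Tx=Ux$. Put $x_n=U^nx$ and $g_n=U^ng$ for $n\in\mathbb Z$, which agrees with the earlier $g_0,g_1,g_2$. We have
$$Tx_n=x_{n+1},\qquad u_{j,k}=U^ku_{j,0},\qquad o_{l,1}=Uo_{l,0}.$$
By (3.1), $o_{l,0}$ is fixed by $U$. It is therefore orthogonal to every difference $x_n-x_{n'}$. Comparing the values of $T$ at $x+a_{l,0}$ and $x_n$, we get
$$\|x-x_n\|^2+\|o_{l,0}\|^2=\|x_1+o_{l,0}-x_{n+1}\|^2\le\|x+a_{l,0}-x_n\|^2.$$
Since $\|o_{l,0}\|=\|a_{l,0}\|$, it follows that
$$\langle a_{l,0},x_n-x\rangle\le0\qquad(0\le l\le\ell,\ n\in\mathbb Z).\tag{3.2}$$

Put $t=-\langle g_0,g_1\rangle/\gamma$ and define the bounded sequence
$$z_j(k)=z_j^0(t)+\gamma^{-1}\langle u_{j,0},x_{-k}-x\rangle.$$
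By (3.1), $z_j(1)-z_j(0)=\gamma^{-1}\langle u_{j,1},g\rangle=\alpha_j+t\beta_j$. Hence $z(1)=z^1(t)$ and $Pz(0)+Qz(1)=0$. Consequently,
$$\big(Pz(k)+Qz(k+1)\big)_l=\gamma^{-1}\langle a_{l,0},x_{-k}-x\rangle\le0.$$
Lemma 2.4(i) gives $t\le\theta(\lambda)=0$.

For $l=0$, we have
$$\langle a_{0,0},x_n-x\rangle=\langle g_0,g_1\rangle-\langle g_0,g_{n-1}\rangle.\tag{3.3}$$
So (3.2) yields $\langle g_0,g_k\rangle\ge-t\gamma\ge0$ for all $k$. Then
$$\|x_0-x_n\|^2=\|g_0+\dots+g_{n-1}\|^2\ge n\gamma,$$
which contradicts $\|x_n\|=\|x\|$. This proves (b). Thus $\lambda$ belongs to both regions, whatever the value of $K$.

*Step 3: an orbit for $\lambda\notin W$.* Take a Hilbert space with orthonormal basis $e_n$ $(n\in\mathbb Z)$, $e_*$, $\zeta_1,\dots,\zeta_M$. Define a unitary operator by
$$Ue_n=e_{n+1},\qquad Ue_*=-e_*,\qquad U\zeta_i=\zeta_i.\tag{3.4}$$
Since $0<\theta(\lambda)\le1$, we can choose $0<\rho<1$ and $\epsilon>0$ with
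$$\tau:=\frac{1-\rho}{1+\rho}+4\epsilon^2\le\theta(\lambda).$$
Put
$$x=\sum_{k\ge0}\rho^ke_{-k}+\epsilon e_*,\qquad x_n=U^nx,\qquad g_n=x_n-x_{n+1}.$$
From $\langle x_0,x_k\rangle=\rho^{|k|}/(1-\rho^2)+(-1)^k\epsilon^2$, we obtain
$$\begin{gathered}
\gamma:=\|g_0\|^2=1+\tau,\qquad\langle g_0,g_1\rangle=-\tau,\\
|\langle g_0,g_k\rangle|\le\tau\le\gamma/2\quad(k\ne0),\qquad|\langle g_0,x_k\rangle|\le\gamma/2\le1\quad(k\in\mathbb Z).
\end{gathered}\tag{3.5}$$

Let $z$ be given by Lemma 2.4(ii) for $t=\tau/\gamma$, and put
$$u_j=\gamma\sum_{k\in\mathbb Z}z_j(k)(e_{-k}-\rho e_{1-k})+\kappa_j\zeta_1.$$
The first term has norm at most $\gamma/2\le1$, so we can choose $\kappa_j\in\mathbb R$ to make $\|u_j\|^2=\gamma$. Since $\langle e_n-\rho e_{n+1},x_k\rangle=\delta_{nk}$, we have $\langle u_j,x_{-k}\rangle=\gamma z_j(k)$.

Assign values to the outputs as follows. Use the above $g_0,g_1,g_2$, and put
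$$u_{j,k}=U^ku_j,\qquad o_{l,0}=o_{l,1}=\|a_{l,0}\|\zeta_1.$$
Then (3.1) holds, because $\langle u_{j,1},g_0\rangle=\gamma(z_j(1)-z_j(0))$. Give the gates that test orthogonality their required outputs, and give the added gates their standard outputs. Every output now has the norm of its input.

These values also satisfy (3.2). For $l\ge1$, this follows from (2.4) and its equality at $k=0$. For $l=0$, it follows from (3.3) and (3.5).

We need a bound that is uniform as $\rho\uparrow1$. Put
$$\|a\|_*=\max\Big\{\|a\|,\ \sup_n|\langle a,x_n\rangle|\Big\}.$$
This norm is invariant under $U$, and $\|g_k\|_*,\|u_{j,k}\|_*\le2$. Every other output is either a fixed $\mathcal R$-linear combination of earlier outputs, or is orthogonal to all $x_n$ and has the norm of its input. By induction, we can compute an integer $c\ge1$ that bounds $\|\cdot\|_*$ on all inputs and outputs and is independent of $\lambda,\rho,\epsilon$ and $K$. We fix $K=40Nc$.

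*Step 4: the mapping.* For all $n\in\mathbb Z$ and all $l$, prescribe
$$Tx_n=x_{n+1},\qquad T(x_n+U^na_{l,0})=x_{n+1}+\|a_{l,0}\|\zeta_1.$$
If free gate number $i$ has input $a$ and output $o$, also prescribe
$$T(x_n+iKg_n)=x_{n+1},\qquad T(x_n+iKg_n+U^na)=x_{n+1}+U^no.$$
Every prescription has the form $x_n+iKg_n+a\mapsto x_{n+1}+o$, with $0\le i\le N$ and $\|a\|_*,\|o\|_*\le c$. Take two of them, with data $(n,i,a,o)$ and $(n',i',a',o')$. Put $X=x_n-x_{n'}$ and $D=K(ig_n-i'g_{n'})$. We must show that
$$\Delta:=\|X+D+a-a'\|^2-\|UX+o-o'\|^2\ge0.$$

If $i=i'=0$, then (3.2) gives $\langle X,a-a'\rangle\ge0$. Hence
$$\Delta\ge\|a-a'\|^2-(\|a\|-\|a'\|)^2\ge0.$$

If $(n,i)=(n',i')$ and $i\ge1$, then $\Delta=0$, because the gate preserves the norm of its input.

In all other cases, (3.5) gives $K\le\|D\|\le3NK$ and $|\langle X,D\rangle|\le4NK$. For the lower bound when $n\ne n'$, we use $\|ig_n-i'g_{n'}\|^2\ge i^2+i'^2-ii'\ge1$. Expanding $\Delta$, we find
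$$\Delta\ge K^2-8NK-12NKc-16c-4c^2>0.$$

The prescriptions therefore define a nonexpansive mapping on a bounded set. Lemma 2.1(i) extends it to $2J-I$ with $J\in\mathcal E$. At the point $x_n$, each gate returns $U^n$ applied to its assigned output. Lemma 2.5(ii) gives $w=-g_n$, so $y=x_n$ in (2.7) and $\Phi x_n=Tx_n=x_{n+1}$.

The residuals of this orbit have constant positive norm, and $\langle x_n,e_*\rangle=(-1)^n\epsilon$. Hence $\lambda$ belongs to neither region. All choices in the definition of $\Phi$ were effective. $\square$

The orbit just constructed may have a residual that is very small compared with its distance from the solutions. For minimization problems, we shall see that any failure produces one in which this ratio is bounded below by a constant depending only on the scheme. This removes one quantifier.

**Theorem 3.2.** *For $W\subset\Lambda$, the following are equivalent:*

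1. *$W$ is effectively open;*
2. *$W=\mathrm{Stop}_{\mathcal M}(\Phi)$ for some Fejér scheme $\Phi$;*
3. *$W=\mathrm{Stop}_{\mathcal M}(\Phi)=\mathrm{Conv}_{\mathcal M}(\Phi)$ for some Fejér scheme $\Phi$.*

*The scheme in (3) can be computed from a program that lists the balls defining $W$.*

**Proof.** Clearly (3) implies (2).

*Step 1: (2) implies (1).* Since $I-J$ is nonexpansive, induction in (1.1) gives an integer $c\ge1$ such that
$$\|x-Jy_i\|\le c\|x-Jx\|\qquad(1\le i\le s)$$
for all $\lambda$, $J$ and $x$. We claim that
$$\Lambda\setminus\mathrm{Stop}_{\mathcal M}(\Phi)=\bigcap_n\Lambda_{\mathcal M}(n,1/c).\tag{3.6}$$
By Lemma 2.3, this implies (1), and only the inclusion $\subset$ needs proof.

Consider an orbit for a function $\phi$ with $\inf_n\|x_n-Jx_n\|>0$. Let $y_i(n)$ be the stages at step $n$. Put
$$z_i(n)=Jy_i(n),\qquad g_i(n)=y_i(n)-z_i(n)\in\partial\phi(z_i(n)),$$
where $\phi=+\infty$ outside $C$. These sequences and the values $\phi(z_i(n))$ are bounded. Take a Banach limit and put $\phi_i=\mathrm{LIM}\,\phi(z_i(n))$.

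By shift invariance, the triples $(U^k\hat z_i,U^k\hat g_i,\phi_i)$, for $k\ge0$ and $1\le i\le s$, satisfy (2.2). Choose $i_0$ with $\phi_{i_0}$ least. The inequalities (2.2) remain true after adding the triple $(\hat z_{i_0},0,\phi_{i_0})$.

Lemma 2.1(ii) now gives a resolvent in $\mathcal M$ that fixes $\hat z_{i_0}$ and has the orbit $\{U^k\hat x\}$. All residuals of this orbit have norm $\|\hat g_1\|>0$, and $\|\hat x-\hat z_{i_0}\|\le c\|\hat g_1\|$. Rescaling proves (3.6).

*Step 2: the scheme.* Assume (1) and apply Lemma 2.4 with $O_j=W$ for every $j$. Then $\theta=0$ on $W$ and $\theta=1$ elsewhere. Form the signals
$$\begin{gathered}
v=\Gamma((d+2)Kg,\ g),\qquad h=\tfrac12(v-g),\\
u_j=\Gamma(jKg,\ g),\qquad u_j'=\Gamma(h+jKv,\ v)\qquad(1\le j\le d+1),\\
a_l=\sum_{j\le d}(P_{lj}u_j+Q_{lj}u_j'),\qquad b_l=-\tfrac12g+lKu_{d+1}\qquad(1\le l\le\ell).
\end{gathered}$$
For all $l$ and all $j\le d$, require
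$$\begin{gathered}
\Gamma(0,h)=-h,\qquad u_{d+1}=u_{d+1}',\qquad\langle u_j-z_j^0(1)g,\ g\rangle=0,\\
\Gamma(b_l,a_l)=a_l,\qquad\Gamma(b_l,g)=-g.
\end{gathered}\tag{3.7}$$
Let $\Phi$ be the scheme (2.7) for this circuit and this $v$.

*Step 3: convergence for $\lambda\in W$.* If $T0=0$ and $\|\Phi x\|=\|x\|$, then (3.7) holds and $\Phi x=x+h$. The first equation of (3.7) says that $J\Phi x=Jx$. Hence $G\Phi x=v$, which gives (a) of Lemma 2.2.

Suppose also that $\Phi x=Ux$ and $g\ne0$. Then $Ug=v$ and $Uu_j=u_j'$. So $U$ fixes $Jx$ and $u_{d+1}$. It therefore fixes the point $b=x+b_l=Jx+lKu_{d+1}$, and also $Tb$. By (3.7),
$$\|U^ka_l+g\|=\|T(b+U^ka_l)-T(b+g)\|\le\|U^ka_l-g\|.$$
Thus $\langle U^ka_l,g\rangle\le0$. The bounded sequence $z_j(k)=\langle U^ku_j,g\rangle/\|g\|^2$, $j\le d$, satisfies (2.4) and $z(0)=z^0(1)$. Lemma 2.4(i) gives $1\le\theta(\lambda)=0$, a contradiction. Hence (b) holds, and Lemma 2.2 applies.

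*Step 4: failure for $\lambda\notin W$.* Use the space and the operator of (3.4). Let $z$ be given by Lemma 2.4(ii) for $t=1$. Put
$$g=\tfrac45e_0+\tfrac35e_*,\qquad g_n=U^ng,\qquad x_n=\tfrac12g_n,\qquad v=g_1,$$
$$u_j=\tfrac54\sum_kz_j(k)e_{-k}+\kappa_j\zeta_1\quad(j\le d),\qquad u_{d+1}=\zeta_1,\qquad u_j'=Uu_j,$$
where $\kappa_j$ makes $\|u_j\|=1$. Then $\langle U^ku_j,g\rangle=z_j(k)$ for $j\le d$, and so
$$\langle U^na_l,g_{n'}\rangle\le0\qquad(n,n'\in\mathbb Z).\tag{3.8}$$
Give the remaining gates their required or standard outputs. Each output has the norm of its input. Compute an integer $\varrho\ge1$, independent of $\lambda$ and $K$, that bounds the norms of all inputs. Fix $K=8\varrho$.

Let $\mathcal B$ consist of the following points $b$, to each of which we attach a closed convex cone $L_b$:

- $b=0$, with $L_b=\{0\}$;
- $b=lK\zeta_1$, with $L_b$ the closed convex cone generated by $\{U^na_l:n\in\mathbb Z\}$;
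- $b=x_n+iKg_n$, with $L_b=\mathbb R\,U^n(a+o)$, where free gate number $i$ has input $a$ and output $o$.

The set $\mathcal B$ is bounded. Since $|\langle g_n,g_{n'}\rangle|=9/25$ for $n\ne n'$, its points are at least $K$ apart. Define
$$\phi_b(x)=\tfrac12\|x\|^2-\tfrac12\|x-\tfrac b2\|^2+\varrho\,\mathrm{dist}(x-\tfrac b2,L_b),\qquad\phi=\sup_{b\in\mathcal B}\phi_b.$$
Each $\phi_b$ is an affine function plus a multiple of a distance function. Thus $\phi$ is convex and Lipschitz.

Let $\|a\|\le\varrho$, let $a^\circ$ be the metric projection of $a$ onto $L_b$, and put $\xi=b/2+a^\circ$. For $b'\ne b$ we have $\|\xi-b'/2\|\ge3\varrho$. Hence
$$\phi_{b'}(\xi)\le\tfrac12\|\xi\|^2-\tfrac32\varrho^2<\phi_b(\xi).$$
So $\phi(\xi)=\phi_b(\xi)$ and $\partial\phi_b(\xi)\subset\partial\phi(\xi)$. The vector $a-a^\circ$ is normal to $L_b$ at $a^\circ$ and has norm at most $\varrho$. Therefore $b/2+a-a^\circ\in\partial\phi(\xi)$, which means that $J(b+a)=\xi$. We conclude that
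$$T(b+a)=2a^\circ-a\qquad(b\in\mathcal B,\ \|a\|\le\varrho).$$

In particular, $Ta=-a$ for $\|a\|\le\varrho$. So $J\in\mathcal M$, $Gx_n=g_n$, and $\Gamma(0,h)=-h$. At the base point of a free gate, the reflection in $L_b$ sends $U^na$ to $U^no$. At $b=lK\zeta_1$, the map $a\mapsto2a^\circ-a$ fixes each $U^na_l$ and, by (3.8), sends $g_n$ to $-g_n$.

Thus, at $x_n$, every gate returns $U^n$ applied to its assigned output. By Lemma 2.5(ii), $w=g_{n+1}$. Hence $y=\frac14(g_n-g_{n+1})$ and $\Phi x_n=x_n-2y=x_{n+1}$. Finally, $\|Gx_n\|=1$ and $\langle x_n,e_*\rangle=\frac3{10}(-1)^n$, so $\lambda$ belongs to neither region. $\square$

## 4. Applications

We first give some examples with one parameter.

**Corollary 4.1.** *Let $\Lambda=[0,1]$.*

(i) *There is a Fejér scheme for which $\mathrm{Conv}_{\mathcal E}(\Phi)$ is the set of transcendental numbers in $\Lambda$.*

(ii) *There is no Fejér scheme for which $\mathrm{Stop}_{\mathcal E}(\Phi)=\Lambda\cap\mathbb Q$.*

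(iii) *There is a Fejér scheme with $\mathrm{Conv}_{\mathcal M}(\Phi)=\Lambda\setminus\{1/\pi\}$. It has no nonconstant periodic orbit for any $\lambda$ and any $J\in\mathcal M$.*

**Proof.** The set in (i) is the intersection of the sets $\{p\ne0\}$ over all nonzero integer polynomials $p$, so it is an effective $G_\delta$ set. By Baire's theorem, the set in (ii) is not a $G_\delta$ set. Both assertions follow from Theorem 3.1.

The set in (iii) is effectively open, so Theorem 3.2 applies. As in Lemma 2.3, the parameters that admit a nonconstant orbit of a given period form a semialgebraic set over $\mathbb Q$. This set is contained in $\{1/\pi\}$, and is therefore empty. $\square$

Part (iii) gives a negative answer to the Hilbert space version, for schemes with several stages, of the question on cycles in [8].

Next, call a scheme *rational* if its coefficients are rational numbers. For such a scheme, let $N_\Phi(j)$ be the least $n$ such that
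$$\min_{k\le n}\|x_k-Jx_k\|<1/j$$
whenever $J\in\mathcal E$, $p\in F(J)$ and $\|x_1-p\|\le1$. Put $N_\Phi(j)=\infty$ if there is no such $n$. We use the notation of the arithmetical hierarchy from [19].

**Corollary 4.2.** *For rational Fejér schemes, the stopping property is $\Pi^0_2$-complete on $\mathcal E$ and $\Sigma^0_1$-complete on $\mathcal M$. No algorithm lists exactly those rational Fejér schemes that always converge weakly to a solution on $\mathcal E$.*

**Proof.** The Fejér property concerns one step, so it is decidable by the argument of Lemma 2.3. The upper bounds follow from (2.3) and (3.6), since the constant $c$ in (3.6) is computable.

Given a program $e$, let $O_j=\Lambda$ if $e$ halts on input $j$, and let $O_j=\emptyset$ otherwise. Apply Theorem 3.1 and substitute $\lambda=0$. The resulting rational scheme $\Phi_e$ has either property on $\mathcal E$ exactly when $e$ halts on every input. This condition is $\Pi^0_2$-complete [19], and in particular is not computably enumerable. For $\mathcal M$, use Theorem 3.2 and halting on a single input. $\square$

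**Corollary 4.3.** *For every computable $F:\mathbb N\to\mathbb N$, there is a rational Fejér scheme that always converges weakly to a solution on $\mathcal E$ and has $N_\Phi(j)<\infty$ for all $j$, but satisfies $N_\Phi(j)>F(j)$ for infinitely many $j$.*

**Proof.** Suppose not. By (2.3), a program $e$ would then halt on every input exactly when
$$\exists j_0\ \forall j\ge j_0:\quad N_{\Phi_e}(j)\le F(j).$$
The last inequality is decidable by Lemma 2.3. A $\Pi^0_2$-complete set would thus be $\Sigma^0_2$, which is impossible. $\square$

Finally, we return to the three problems of [6]. Write $P_C$ for the metric projection onto $C$, and $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. A mapping $S:C\to C$ is nonspreading if $2\|Su-Sv\|^2\le\|Su-v\|^2+\|Sv-u\|^2$ for all $u,v\in C$.

**Corollary 4.4.** *Let $W$ be an effective $G_\delta$ set and let $\Phi$ be the scheme constructed in Theorem 3.1. Consider all problems in which $f$ satisfies (A1)–(A4), $A:C\to H$ is monotone and $k$-Lipschitz, $S$ is nonspreading, and $\Omega=F(S)\cap VI(C,A)\cap EP(f)\ne\emptyset$. Consider the sequences given by $x_1\in C$ and*
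$$\begin{cases}
u_n=P_C\Phi x_n,\\
y_n=P_C(u_n-\beta_nAu_n),\\
v_n=P_C(u_n-\beta_nAy_n),\\
x_{n+1}=\alpha_nv_n+(1-\alpha_n)Sv_n,
\end{cases}$$
*where $0<a\le\beta_n\le b<1/k$ and $0<c\le\alpha_n\le d<1$. All these sequences converge weakly to a point of $\Omega$ if and only if $\lambda\in W$.*

**Proof.** If $\lambda\notin W$, take $C=H$, $A=0$, $S=I$ and the orbit constructed in Theorem 3.1.

Let $\lambda\in W$ and $p\in\Omega$. The extragradient estimate of [6, 16] reads
$$\|v_n-p\|^2\le\|u_n-p\|^2-(1-\beta_n^2k^2)\|u_n-y_n\|^2.$$
Since $\|Sv_n-p\|\le\|v_n-p\|$ and $\Phi$ is a Fejér scheme, we obtain
$$\begin{aligned}
\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-\|\Phi x_n-u_n\|^2\\
&-(1-b^2k^2)\|u_n-y_n\|^2-c(1-d)\|v_n-Sv_n\|^2.
\end{aligned}$$
The three subtracted terms tend to zero, and $\|y_n-v_n\|\le\|u_n-y_n\|$. Hence $x_{n+1}-v_n\to0$ and $x_{n+1}-\Phi x_n\to0$.

Lemma 2.2 gives $Gx_n\to0$, so every weak cluster point of $\{x_n\}$ lies in $EP(f)$. Such a point is also a weak cluster point of $\{v_n\}$. As shown in [6], it lies in $VI(C,A)$ because $u_n-y_n\to0$ and $y_n-v_n\to0$, and it lies in $F(S)$ because $v_n-Sv_n\to0$. Opial's lemma now gives weak convergence. $\square$
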